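# Universal and Near-Oracle Reconstruction of Tensors from Multi-Way Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-way projection compresses some modes of a tensor with small sensing matrices and leaves the others intact. Known guarantees for such measurements are tied to a prescribed low-rank format, usually the Tucker model. We determine which models they can recover, for every tensor order and every pattern of compressed modes. First, we prove that parameter counting is the only obstruction. A semialgebraic model that is closed under mode products can be stably recovered, with a number of sensing rows independent of the tensor size, if and only if its dimension is at most a constant times the number of measurements. One decoder serves all such models, and the number of rows is linear in a partition rank. Second, we prove that Gaussian sensing matrices with $O(r/\varepsilon^2)$ rows match, within a factor $1+\varepsilon$, the projection error of the best $r$-row sensing matrices chosen with knowledge of the tensor. This second reconstruction takes time polynomial in the size of the measurements and in the logarithm of an additive tolerance. Neither result involves a coherence assumption, a condition number or a threshold tuned to the model error.

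**Index Terms.** Compressed Sensing (CS), Kronecker-CS, multi-way projections, partition rank, oracle inequality.

## I. Introduction

Compressed Sensing (CS) aims to recover a structured signal from about as many linear measurements as the structure has parameters. Dense random measurements achieve this for a very wide range of structures. For tensors they are impractical, and sensors that act separately on each mode are preferred [2]. Such sensors contain far less randomness, so it is unclear which structures they can resolve.

### A. Reconstruction from multi-way projections

Caiafa and Cichocki [1] measure an $N$th-order tensor $N$ times, each time compressing all modes but one to length $R$. Their closed formula is exact for low multilinear rank. They bound its error for matrices and for one third-order case, in terms of a truncation threshold and the singular values of the measured core.

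For matrices, a rectangular core gives the generalized Nyström method, which has relative error bounds [3]–[5] and a sharp analysis [6]. Tensor versions have been developed for the Tucker format [7], [8], for tensor trains [11], and for Kronecker-structured measurements [9], [10]. In particular, Haselby et al. [10] come within a factor $O(\sqrt N)$ of the best Tucker error for every $N$. Each of these methods first fixes a low-rank format.

Two remarks in [1] suggest that the measurements contain more information than a Tucker model uses. For an $I\times I\times I$ tensor they consist of $3IR^2$ numbers, while the model has only $R^3+3IR$ parameters. Also, the sensing matrices that are optimal for a matrix are its singular vectors, which are unavailable in practice. This leads to two questions. *Which models can a given set of multi-way projections recover? How much is lost by using random sensing matrices in place of optimal ones?*

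### B. Exploiting the measurement pattern instead of a fixed format

We answer both questions for arbitrary patterns of compressed modes.

1. Theorems III.1 and III.2 give a single decoder that stably recovers every model not excluded by counting parameters. For example, compressing one mode at a time to length $O(r)$ suffices for every tensor close to partition rank $r$.
2. Theorem IV.1 gives a polynomial-time decoder whose error is within a factor $1+\varepsilon$ of an oracle that chooses the sensing matrices after seeing the tensor. The oracle error never exceeds the best Tucker error. For the measurements of [1], it vanishes on tensors whose mode ranks are as large as $r^{N-1}$.

**Table I. Guarantees for reconstruction from mode-wise measurements ($N$ fixed)**

| Articles | Measurements | Error compared with | Error factor |
|---|---|---|---|
| [1] | All modes but one compressed | Tucker model | Depends on the core and the threshold |
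| [3]–[6] | Two-sided, $N=2$ | Low-rank matrices | $1+\varepsilon$ |
| [7], [8] | Sketches of the unfoldings and a core | Tucker model | Quasi-optimal |
| [10] | All modes but one compressed, and a core | Tucker model | Constant |
| Theorems III.1, III.2 | Any pattern | Every recoverable model | Constant |
| Theorem IV.1 | Any pattern | Best data-dependent projections | $1+\varepsilon$ |

Several ideas come from earlier work. Partition rank was introduced by Naslund [12]. That a nontrivial equation forces it to be bounded is a theorem of Bik, Draisma and Eggermont [13]. Our first decoder fits each fiber to a polynomial family, in the spirit of [14], [15], but it constructs the family from the measurements. The second uses Gordon's blending of projectors [16] and a clipped form of tensor scaling [17]; the relation between scaling and slice rank is studied in [18]. Theorem IV.3 is a one-sided analogue of projection-cost preservation [19]. Restriction theorems for exact slice and partition rank appear in [20], [21].

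### C. Paper organization

Section II gives the definitions and the probabilistic tools. Section III presents the universal decoder and characterizes the recoverable models. Section IV proves the oracle inequality. Section V discusses the scope of the results. Two proofs are deferred to the appendices.

## II. Notation, Definitions and Preliminary Results

### A. Tensor notation and operations

Tensors are underlined, as in $\underline X\in\mathbb R^{I_1\times\cdots\times I_N}$, and $X_{(n)}$ is the mode-$n$ unfolding. We write $[N]=\{1,\dots,N\}$, and $\underline X\times_{n\in S}B_n$ for the product with $B_n$ in every mode $n\in S$. Contracting the first $N-1$ modes with vectors gives the fiber $\underline X[u_1,\dots,u_{N-1}]\in\mathbb R^{I_N}$.

The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The sum of the squared singular values of $M$ after the $k$ largest is $t_k(M)$. The orthogonal projector onto a subspace $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. The constants $C,c$ are absolute, $C_N$ depends only on $N$, and their values may change from line to line.

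### B. Patterns of multi-way projections

A *pattern* is a family $\Delta$ of subsets of $[N]$ that contains all singletons and is closed under taking subsets. Given sensing matrices $\Phi_n\in\mathbb R^{R\times I_n}$, the measurements are

$$\underline Z^S=\underline X\times_{n\notin S}\Phi_n,\qquad S\in\Delta. \tag{1}$$

Closure under subsets costs nothing, since $\underline Z^S$ determines $\underline Z^{S'}$ for $S'\subset S$. The singletons are necessary: if a mode with $I_n>R$ is always compressed, even rank-one tensors cannot be recovered.

A *gap* is a minimal set $T\notin\Delta$. Every gap has at least two elements. We write $\nu$ for the number of gaps. The main examples are the following.

- The *leave-one-out pattern* of [1] is $\{S:|S|\le1\}$. Its gaps are all pairs.
- The *two-mode pattern* of [1] measures $\underline X\times_1\Phi_1$ and $\underline X\times_2\Phi_2$. Its only gap is $\{1,2\}$.
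- The *single-mode pattern* measures $\underline X\times_n\Phi_n$ for every $n$. Its only gap is $[N]$.

For a size $\mathbf I=(I_1,\dots,I_N)$, put $M_\Delta(\mathbf I)=\sum_{S\in\Delta}\prod_{n\in S}I_n$. The number of entries in (1) lies between $M_\Delta(\mathbf I)$ and $R^NM_\Delta(\mathbf I)$.

### C. Tensor models and partition rank

A *model* $\mathcal C$ consists of a nonempty semialgebraic set $\mathcal C_{\mathbf I}$ of tensors for each size $\mathbf I$, such that mode products with arbitrary matrices map $\mathcal C$ into itself. Examples are the CP, Tucker and tensor network formats with fixed ranks, together with their finite sums and unions.

The *partition rank* of a tensor is the least number of terms $\underline F\otimes\underline G$ that sum to it, where $\underline F$ and $\underline G$ occupy complementary nonempty sets of modes. Different terms may split the modes differently. Let $d_r(\underline Y)$ be the distance from $\underline Y$ to the tensors of partition rank at most $r$.

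A *$T$-slice* of $\underline X$ is a contraction $\underline X\times_{n\notin T}g_n^{\top}$ with arbitrary vectors $g_n$. It is a tensor of order $|T|$. Taking independent standard Gaussian $g_n$, define

$$\pi_{T,r}(\underline X)=\Big(\mathbb E\,d_r\big(\underline X\times_{n\notin T}g_n^{\top}\big)^4\Big)^{1/4}.$$

In particular, $\pi_{[N],r}=d_r$.

### D. Gaussian sensing matrices

From now on the $\Phi_n$ have independent standard Gaussian entries, independent of $\underline X$. A *block* $\Psi$ consists of $m$ rows of some $\Phi_n$, scaled by $m^{-1/2}$. It is *fresh* if its rows have not been used before. Measurements taken with blocks are rescaled subarrays of (1). For a fixed matrix $M$,

$$\mathbb E\|\Psi M\|^2=\|M\|^2,\qquad \mathbb E\|\Psi M\|^4\le(1+2/m)\|M\|^4. \tag{2}$$

Let $Q$ be an orthonormal basis of a fixed subspace $V$ with $\dim V\le m$. The associated oblique projector is

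$$P=Q(\Psi Q)^\dagger\Psi=\Pi_V+Q(\Psi Q)^\dagger\Psi\Pi_V^\perp. \tag{3}$$

The matrices $\Psi Q$ and $\Psi\Pi_V^\perp$ are independent.

The same independence lets us remove a subspace after sensing. Let $\dim V\le k$, and let $G$ have $m+k$ rows of independent $\mathcal N(0,1/m)$ entries. Choose, as a function of $G\Pi_V$, a matrix $A$ with $m$ orthonormal rows such that $AG\Pi_V=0$. Then

$$AG\ \text{ has the distribution of }\ \Psi\Pi_V^\perp. \tag{4}$$

**Lemma II.1.** *Let $W:\mathbb R^d\to\mathbb R^{I\times q}$ have polynomial entries of degree at most $D$, where $d,D\ge1$. For a block $\Psi$ with $m$ rows, put*

$$b(\gamma)=\mathbb P\big\{\exists\theta:\ W(\theta)^{\top}W(\theta)=I_q,\ \|\Psi W(\theta)\|<\gamma\sqrt q\big\}.$$

*(i) If $m\ge Cq$ and $mq\ge2d\log(eD)$, then $b(\gamma)\le(C\gamma)^{mq/2}$ for $0<\gamma\le1$.*

*(ii) If $q=1$, $0<\delta\le1/2$ and $m\ge C\delta^{-8}d\log(eD)$, then $b(\sqrt{1-\delta})\le\delta^2$.*

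*(iii) If $q=1$ and $m\ge Cd\log(eD)$, then the least $\kappa\ge0$ such that $\|W(\theta)\|^2\le\kappa\|\Psi W(\theta)\|^2$ for all $\theta$ satisfies $\mathbb E\kappa^2\le C$.*

*Proof.* See Appendix A. ∎

## III. Universal Stable Reconstruction

Number the modes so that $T=\{s,\dots,N\}$ is a gap. For $j\in T$, let $\Psi_j$ be a block and put $\underline Y_j=\underline X\times_j\Psi_j$. Given vectors $x=(x_1,\dots,x_{N-1})$ and coefficient vectors $\alpha=(\alpha_s,\dots,\alpha_{N-1})$, set

$$a_n=x_n\quad(n<s),\qquad a_n=x_n-\Psi_n^{\top}\alpha_n\quad(s\le n<N).$$

Telescoping gives

$$\underline X[x]-\underline X[a]=\sum_{j=s}^{N-1}\underline Y_j[a_1,\dots,a_{j-1},\alpha_j,x_{j+1},\dots,x_{N-1}]. \tag{5}$$

We will show that low partition rank makes $\underline X[a]$ small for some $\alpha$. The unknown fiber $\underline X[x]$ then lies near the polynomial family on the right of (5), and its projection $\underline Y_N[x]$ locates it. The tensors $\underline Y_j$ need not be among the measurements, so they are estimated recursively.

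**Algorithm 1: Universal reconstruction**

*Input:* the measurements (1), the sensing matrices and an integer $r\ge1$.

1. If $[N]\in\Delta$, return $\underline Z^{[N]}$. Otherwise choose a gap and number it $T=\{s,\dots,N\}$.
2. Take fresh blocks $\Psi_s,\dots,\Psi_{N-1}$ with $k=Cr$ rows, and $\Psi_N$ with $CN^2k$ rows.
3. For each $j\in T$ and each row $\psi^{\top}$ of $\Psi_j$, reconstruct the order-$(N-1)$ tensor $\underline X\times_j\psi^{\top}$ recursively, with the pattern $\{S\in\Delta:j\notin S\}$. Stack the results into $\tilde{\underline Y}_j$. Calls with the same $j$ share their blocks. Different values of $j$ use disjoint fresh blocks.
4. For each $n<N$, draw an independent uniformly random orthogonal basis of $\mathbb R^{I_n}$, with vectors of length $\sqrt{I_n}$.
5. For every tuple $x$ of basis vectors, let $p_x(\alpha)$ be the right side of (5) with $\tilde{\underline Y}_j$ in place of $\underline Y_j$. Let $\hat{\underline X}[x]$ minimize $\|\tilde{\underline Y}_N[x]-\Psi_Nf\|$ over $f$ in the closure of the range of $p_x$. These fibers determine $\hat{\underline X}$.

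Step 5 is a polynomial least-squares problem in $O(Nr)$ unknowns, whose size does not depend on $\mathbf I$. If all gaps are pairs, as in both patterns of [1], every such problem is linear and the algorithm is non-iterative. For $N=2$ it is the generalized Nyström method.

**Theorem III.1 (Universal stability).** *For every pattern $\Delta$, every tensor $\underline X$ and every $R\ge C_Nr$, Algorithm 1 satisfies*

$$\mathbb E\|\underline X-\hat{\underline X}\|^2\le C_N\sum_{T\text{ a gap}}\pi_{T,r}(\underline X)^2. \tag{6}$$

*Proof.* The number of rows used per mode obeys $R_N\le CN^2r+NR_{N-1}$, so it is at most $C_Nr$. We prove (6) by induction on $N$. If $[N]\in\Delta$, which includes the case $N=1$, the error is zero. Otherwise let $\pi^2$ denote the sum in (6).

*Errors of the recursive calls.* Put $\underline H_j=\tilde{\underline Y}_j-\underline Y_j$. It is a function of $\Psi_j$ and of the randomness $\xi_j$ used in the calls for $j$. The gaps in those calls are the gaps of $\Delta$ that avoid $j$. By induction,

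$$\mathbb E\big[\|\underline H_j\|^2\mid\Psi_j\big]\le C_{N-1}\sum_{\psi}\ \sum_{\text{gaps }T'\not\ni j}\pi_{T',r}(\underline X\times_j\psi^{\top})^2.$$

For a standard Gaussian $g$, we have $\mathbb E\,\pi_{T',r}(\underline X\times_jg^{\top})^4=\pi_{T',r}(\underline X)^4$. By homogeneity and Minkowski's inequality, the right side of the display therefore has $L^2$ norm at most $C_{N-1}\pi^2$.

Let $K\ge0$ and $u=(u_1,\dots,u_{N-1})$ be random and not involve $\xi_j$. Suppose that $\mathbb EK^2\le C_N$, and that $\mathbb E[\|\underline H[u]\|^4\mid\Psi_j]\le C_N\|\underline H\|^4$ for every fixed $\underline H$. Apply Cauchy–Schwarz conditionally on $(\Psi_j,\xi_j)$, average over $\xi_j$, and apply Cauchy–Schwarz again. This gives

$$\mathbb E\,K\|\underline H_j[u]\|^2\le C_N\,\mathbb E\Big(\mathbb E[K^2\mid\Psi_j]^{1/2}\,\mathbb E\big[\|\underline H_j\|^2\mid\Psi_j\big]\Big)\le C_N\pi^2. \tag{7}$$

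*A good member of the family.* The squared error is the average of $\|\underline X[x]-\hat{\underline X}[x]\|^2$ over the tuples $x$, so it suffices to treat one tuple. Its vectors are independent and uniform on spheres of radii $\sqrt{I_n}$. In particular, $\mathbb E\|Mx_n\|^4\le3\|M\|^4$ for fixed $M$.

Fix $\zeta>0$. Write the slice $\underline Y=\underline X\times_{n<s}x_n^{\top}$ as

$$\underline Y=\sum_{i=1}^r\underline F_i\otimes\underline G_i+\underline E,\qquad\|\underline E\|\le d_r(\underline Y)+\zeta.$$

Here $\underline F_i$ is the factor whose set of modes $S_i$ does not contain $N$. Choosing the factors from a countable dense set makes the choice measurable.

Define $\alpha_n^*$, and hence $a_n$, successively for $n=s,\dots,N-1$. For each $i$ with $\max S_i=n$, contract $\underline F_i$ with the vectors $a_j$, $j\in S_i\setminus\{n\}$. The resulting vectors span a subspace of $\mathbb R^{I_n}$ of dimension at most $r$. Let $Q_n$ be an orthonormal basis of it, and put

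$$\alpha_n^*=\big((\Psi_nQ_n)^\dagger\big)^{\top}Q_n^{\top}x_n.$$

Then $a_n=(I-P_n)^{\top}x_n$, with $P_n$ as in (3), and $Q_n^{\top}a_n=0$. Every $\underline F_i$ is therefore annihilated, so $\underline X[a]=\underline E[a_s,\dots,a_{N-1}]$. By (5), the vector $v=\underline X[x]-p_x(\alpha^*)$ equals

$$v=\underline E[a_s,\dots,a_{N-1}]-\sum_{j=s}^{N-1}\underline H_j[a_1,\dots,a_{j-1},\alpha_j^*,x_{j+1},\dots,x_{N-1}]. \tag{8}$$

The basis $Q_n$ depends only on variables of earlier modes. Given these, Lemma II.1(iii) applied to $\theta\mapsto Q_n\theta$ yields $\mathbb E\|(\Psi_nQ_n)^\dagger\|_2^4\le C$. By (2) and (3), for any $M$ determined by the earlier modes,

$$\mathbb E_{x_n,\Psi_n}\|Ma_n\|^4\le3\,\mathbb E_{\Psi_n}\|(I-P_n)M^{\top}\|^4\le C\|M\|^4. \tag{9}$$

Integrate the modes in decreasing order using (9). The first term of (8) then has mean square at most $C_N\mathbb E\|\underline E\|^2$. By homogeneity, $\mathbb E\,d_r(\underline Y)^2$ is unchanged when the $x_n$ are replaced by Gaussian vectors, so it is at most $\pi^2$.

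For the $j$th term of the sum in (8), use (7) with

$$K=1+\|(\Psi_jQ_j)^\dagger\|_2^2,\qquad u=(a_1,\dots,a_{j-1},K^{-1/2}\alpha_j^*,x_{j+1},\dots,x_{N-1}).$$

The fourth-moment condition again follows by integrating in decreasing order. In mode $j$, we use that $K^{-1/2}\alpha_j^*$ is the image of $x_j$ under a contraction determined by $\Psi_j$ and the earlier modes. Hence $\mathbb E\|v\|^2\le C_N(\pi^2+\zeta^2)$.

*Locating the fiber.* The family $\underline X[x]-p_x(\alpha)$ has degree less than $N$ in at most $Nk$ variables. Both this family and $v$ are independent of $\Psi_N$ and $\xi_N$. Let $\kappa$ be its constant in Lemma II.1(iii) for the block $\Psi_N$. The defining inequality extends to the closure of the family. Since $\kappa$ is almost surely finite, the minimum in Step 5 is attained. By minimality,

$$\|\underline X[x]-\hat{\underline X}[x]\|\le\sqrt\kappa\,\big(\|\Psi_Nv\|+2\|\underline H_N[x]\|\big).$$

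Conditional Cauchy–Schwarz and (2) give $\mathbb E\,\kappa\|\Psi_Nv\|^2\le C\,\mathbb E\|v\|^2$. The other term is covered by (7) with $j=N$, $K=\kappa$ and $u=x$. Letting $\zeta\to0$ proves (6). ∎

### A. Characterization of the recoverable models

**Theorem III.2 (Parameter counting is the only obstruction).** *For a model $\mathcal C$ and a pattern $\Delta$, the following are equivalent.*

*(a) There is a $K$ such that $\dim\mathcal C_{\mathbf I}\le KM_\Delta(\mathbf I)$ for all sizes $\mathbf I$.*

*(b) There is an $r$ such that, for every gap $T$, all $T$-slices of tensors in $\mathcal C$ have partition rank at most $r$.*

*(c) There are $r$ and $R$ such that, for all tensors of all sizes, Algorithm 1 satisfies*

$$\mathbb E\|\underline X-\hat{\underline X}\|^2\le C_N\operatorname{dist}(\underline X,\mathcal C_{\mathbf I})^2.$$

*(d) There is an $R$ such that some decoder recovers each tensor of $\mathcal C$ from (1) almost surely.*

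*Proof.* (a)⇒(b). Fix a gap $T$. Take $I_n=u$ for $n\in T$ and $I_n=1$ otherwise. No member of $\Delta$ contains $T$, so $M_\Delta(\mathbf I)\le2^Nu^{|T|-1}$. For $u>2^NK$, the set $\mathcal C_{\mathbf I}$ is not full-dimensional, and a nonzero polynomial vanishes on it. The rest is the argument of [13], which we include for completeness.

Let $\underline Y$ be a $T$-slice of a tensor in $\mathcal C$. Choose a nonzero polynomial $f$ of least degree such that $f(\underline Y\times_{n\in T}B_n)=0$ for all matrices $B_n$ with $u$ rows. After permuting indices, its derivative $h$ with respect to the entry $(1,\dots,1)$ is nonzero. By minimality, there are $B_n$ with $h(\underline Y\times_{n\in T}B_n)\ne0$.

Add $\lambda_nz_n^{\top}$ to the first row of $B_n$. The compressed tensor becomes $\sum_{S\subseteq T}\big(\prod_{n\in S}\lambda_n\big)\underline W_S$. Each $\underline W_S$ has at most $u^{|T|-|S|}$ nonzero entries, and these are multilinear forms in $(z_n)_{n\in S}$. The only such entry of $\underline W_T$ is the form defined by $\underline Y$.

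Expand $f$ about $\underline W_\emptyset$ and set the coefficient of $\prod_{n\in T}\lambda_n$ to zero. This expresses $h(\underline W_\emptyset)\underline Y$ as a linear combination of products of entries of $\underline W_{S_1},\dots,\underline W_{S_l}$, where $l\ge2$ and the $S_i$ partition $T$. Grouping the products by their first factor shows that $\underline Y$ has partition rank at most $(u+1)^{|T|}$.

(b)⇒(c). For $\underline X_0\in\mathcal C_{\mathbf I}$, (2) with $m=1$ gives $\pi_{T,r}(\underline X)^4\le3^N\|\underline X-\underline X_0\|^4$. Apply Theorem III.1.

(c)⇒(d) is immediate.

(d)⇒(a). Take a smooth manifold of dimension $\dim\mathcal C_{\mathbf I}$ inside $\mathcal C_{\mathbf I}$. By Fubini's theorem, some realization of the randomness recovers almost all of its points. The measurement map is then injective on a subset of full measure. On an open set where this map has constant rank, it is a coordinate projection in suitable charts. By Fubini's theorem again, its fibers must have dimension zero. Thus $\dim\mathcal C_{\mathbf I}\le R^NM_\Delta(\mathbf I)$. ∎

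### B. Two consequences

For the single-mode pattern, the proof of (a)⇒(b) needs only one size at which the model is not full-dimensional. Single-mode projections therefore recover *every* such model. For example, $R=C_Nr$ suffices for any sum of tensors that each have a low-rank matricization, when these ranks add up to $r$. The matricizations need not be known, and the sum itself need not have any of low rank.

For the leave-one-out pattern, only the ranks of matrix slices matter. In a tree tensor network with bond dimensions at most $r$, any two modes are separated by a bond, so these slices have rank at most $r$. The measurements of [1] with $R=C_Nr$ thus recover all such networks, without iteration and without knowledge of the tree. A tensor train of rank $r$ can have mode ranks $r^2$, so a Tucker guarantee would require $R\ge r^2$.

## IV. Fast Reconstruction with Oracle Accuracy

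Assume $[N]\notin\Delta$. Subspaces $U=(U_1,\dots,U_N)$ split a tensor into the orthogonal components

$$\underline X_S(U)=\underline X\times_{n\in S}\Pi_{U_n}^\perp\times_{n\notin S}\Pi_{U_n},\qquad S\subseteq[N].$$

Let $\mathcal L_\Delta(U)$ be the space of tensors whose components vanish for all $S\notin\Delta$. It is the row space of the measurement map (1) when $U_n$ is the row space of $\Phi_n$, and it grows with each $U_n$. The energy missed by these measurements is

$$e_\Delta(\underline X,U)^2=\sum_{S\notin\Delta}\|\underline X_S(U)\|^2.$$

The *oracle error* is $\sigma_{\Delta,r}(\underline X)=\min\{e_\Delta(\underline X,U):\dim U_n\le r\}$. It is the error of the minimum-norm reconstruction from the best $r$-row sensing matrices for $\underline X$.

**Theorem IV.1 (Oracle inequality).** *Let $r\ge1$, $0<\varepsilon,\eta<1$ and $R\ge\nu^2N^cr/\varepsilon^2$. There is a decoder such that, for every $\underline X$,*

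$$\mathbb E\|\underline X-\hat{\underline X}\|^2\le(1+\varepsilon)\,\sigma_{\Delta,r}(\underline X)^2+\eta^2\|\underline X\|^2. \tag{10}$$

*It returns $\hat{\underline X}\in\mathcal L_\Delta(V)$ in factored form, with $\dim V_n\le C\nu^2N^3r/\varepsilon$. In exact arithmetic with SVDs, its cost is polynomial in the size of the measurements (1) and in $\log(1/\eta)$.*

The number of rows does not depend on $\eta$, and it is polynomial in $N$ for the three patterns of Section II-B.

For fixed $N$ and $\varepsilon$, the number of measurements has the optimal order. Suppose $R\le\min_nI_n$, and let

$$D(r)=\sum_{S\in\Delta}r^{N-|S|}\prod_{n\in S}(I_n-r).$$

The scheme takes $D(R)\le(R/r)^ND(r)$ nonredundant measurements. Conversely, let $\underline X$ be standard Gaussian on a space $\mathcal L_\Delta(U)$ of dimension $D(r)$. Any $M$ nonadaptive linear measurements leave a mean square error of at least $D(r)-M$. So (10) forces $M\ge(1-\eta^2)D(r)$, even for unstructured measurements.

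Since $U_1\otimes\cdots\otimes U_N\subset\mathcal L_\Delta(U)$, the oracle error is at most the best Tucker error of rank $r$. For the leave-one-out pattern, a generic element of $\mathcal L_\Delta(U)$ has zero oracle error and mode-$n$ rank at least $\min(I_n-r,r^{N-1})$. This larger model accounts for the surplus of measurements observed in [1].

For the two-mode pattern, the error bound alone also follows by applying the generalized Nyström method to each frontal slice. That argument does not produce common subspaces $V$, and it does not apply to gaps with three or more modes.

### A. The blending formula

Given subspaces $V_n$ and fresh blocks $\Psi_n$, form the projectors $P_n$ of (3) and set

$$\mathcal B_V(\underline X)=\sum_{S\in\Delta}\underline X\times_{n\in S}(I-P_n)\times_{n\notin S}P_n. \tag{11}$$

The term indexed by $S$ is computed from $\underline Z^S$ and lies in $\mathcal L_\Delta(V)$. The term $S=\emptyset$ alone is a Tucker reconstruction.

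**Lemma IV.2.** *Let $\dim V_n\le k$, let the blocks have $m\ge k+2$ rows, and put $\vartheta=k/(m-k-1)$. Then*

$$\mathbb E\|\underline X-\mathcal B_V(\underline X)\|^2\le(1+4\vartheta)^Ne_\Delta(\underline X,V)^2.$$

*Proof.* Write $P_n=\Pi_{V_n}+H_n$. The $H_n$ are independent and centered, and $H_n=H_n\Pi_{V_n}^\perp$. The mean of an inverse Wishart matrix gives $\mathbb EH_n^{\top}H_n\preceq\vartheta I$.

The error is the sum of the terms in (11) taken over $S\notin\Delta$. Collecting them by the set $J$ of modes that carry a factor $H_n$ gives $\sum_J\underline Y_J\times_{n\in J}H_n$, where

$$\underline Y_J=\sum_{S\cap J=\emptyset}\Big(\sum_{J'\subseteq J}(-1)^{|J'|}\mathbf 1[S\cup J'\notin\Delta]\Big)\underline X_{S\cup J}(V).$$

The inner sum is at most $2^{|J|}$ in absolute value, and it vanishes if $S\cup J\in\Delta$. Hence $\|\underline Y_J\|^2\le4^{|J|}e_\Delta(\underline X,V)^2$. Terms with different $J$ are orthogonal in expectation, and $\sum_J(4\vartheta)^{|J|}=(1+4\vartheta)^N$. ∎

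### B. Transferring subspaces from the measurements to the tensor

It remains to find good subspaces. For a gap $T$, put

$$e_T(\underline X,V)=\|\underline X\times_{n\in T}\Pi_{V_n}^\perp\|,\qquad\sigma_T(\underline X)=\min_{\dim U_n\le r}e_T(\underline X,U).$$

A set lies outside $\Delta$ exactly when it contains a gap. Therefore

$$\max_Te_T^2\le e_\Delta^2\le\sum_Te_T^2. \tag{12}$$

Let $U$ attain $\sigma_T(\underline X)$, and put $\underline E=\underline X\times_{n\in T}\Pi_{U_n}^\perp$. Then $\underline X-\underline E$ is a sum, over $n\in T$, of tensors whose mode-$n$ fibers lie in $U_n$. Mode products preserve this form, so for any matrices $B_n$,

$$\sigma_T(\underline X\times_{n\in[N]}B_n)\le\|\underline E\times_{n\in[N]}B_n\|. \tag{13}$$

Subspaces fitted to a compressed tensor have about $r\sum_nI_n$ parameters, so they could overfit the compression. The next theorem excludes this with a number of rows independent of $\mathbf I$.

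**Theorem IV.3.** *Fix $\underline X$, a mode $n$ and $k\ge1$. Let $\Psi$ be a block in mode $n$ with at least $N^ck$ rows. For subspaces $V=(V_j)_{j\ne n}$, let $M_V$ be the mode-$n$ unfolding of $\underline X\times_{j\ne n}\Pi_{V_j}^\perp$. There are functions $\kappa_0,\kappa_1$ of $\Psi$, with $\mathbb E\kappa_0^2\le1+C/N$ and $\mathbb E\kappa_1^2\le C$, such that*

$$\|M_V\|^2\le\kappa_0\|\Psi M_V\|^2,\qquad t_{256k}(M_V)\le\kappa_1\,t_k(\Psi M_V) \tag{14}$$

*simultaneously for all $V$ with $\dim V_j\le k$.*

*Proof.* See Appendix B. ∎

### C. Finding the subspaces

We first consider a tensor that is known in full.

**Lemma IV.4.** *Given $\underline Z$ and a gap $T$, one can compute subspaces of dimension at most $k=8Nr$ with*

$$e_T(\underline Z,V)^2\le2\sigma_T(\underline Z)^2+\eta^2\|\underline Z\|^2,$$

*using $\lceil16N\log(1/\eta)\rceil$ rounds of at most $N$ SVDs.*

*Proof.* If some $Z_{(n)}$ with $n\in T$ has rank at most $k$, take its column space. Otherwise, for weights $0\prec L_n\preceq I$, put

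$$\underline Y=\underline Z\times_{n\in T}L_n^{1/2},\qquad F(L)=k\log\|\underline Y\|^2-\sum_{n\in T}\log\det L_n.$$

With the other weights fixed, $\|\underline Y\|^2=\operatorname{tr}(L_nG_n)$ for a Gram matrix $G_n$ of rank greater than $k$. Let $g_i$ be its eigenvalues, and choose $\mu>0$ with $\sum_i\min(g_i,\mu)=k\mu$.

The minimizing $L_n$ has the eigenvectors of $G_n$ and the eigenvalues $\min(1,\mu/g_i)$. Indeed, Hadamard's inequality reduces the problem to diagonal matrices. The objective is convex in the logarithms of the diagonal entries. At the stated point, its partial derivatives $\min(g_i,\mu)/\mu-1$ are nonpositive, and they vanish wherever the constraint $L_{ii}\le1$ is slack. This minimizer has $\operatorname{rank}(I-L_n)\le k$.

Start from $L_n=I$. In each round, perform the single-mode minimization that lowers $F$ most. Return $V_n=\operatorname{range}(I-L_n)$ at the iterate with the smallest $\|\underline Y\|$. Since $\Pi_{V_n}^\perp L_n^{1/2}=\Pi_{V_n}^\perp$, we have $e_T(\underline Z,V)\le\|\underline Y\|$.

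Suppose that every iterate has $\|\underline Y\|^2>2\sigma_T(\underline Z)^2$. By (13), $\sigma_T(\underline Y)\le\sigma_T(\underline Z)$. For $U$ attaining $\sigma_T(\underline Y)$,

$$\|\underline Y\|^2\le\sigma_T(\underline Y)^2+\sum_{n\in T}\|\underline Y\times_n\Pi_{U_n}\|^2,$$

so one term of the sum is at least $\|\underline Y\|^2/(2N)$. Replacing that $L_n$ by $L_n^{1/2}(I-\Pi_{U_n}/2)L_n^{1/2}$ changes $F$ by at most $-k/(4N)+r\log2\le-r$. The actual update does at least as well. After $J$ rounds,

$$k\log\|\underline Y\|^2\le F\le k\log\|\underline Z\|^2-Jr.$$

For the stated number of rounds, this gives $\|\underline Y\|\le\eta\|\underline Z\|$. ∎

**Lemma IV.5.** *For each gap $T$, using $N^cr$ rows per mode, one can compute from (1) subspaces of dimension at most $2048Nr$ with*

$$\mathbb E\,e_T(\underline X,V)^2\le C\big(\sigma_T(\underline X)^2+\eta^2\|\underline X\|^2\big).$$

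*Proof.* Let $k=8Nr$. All blocks below are large enough for Theorem IV.3 with $256k$ in place of $k$. Put $\underline X'=\underline X\times_{j\notin T}\Psi_j$, and condition on these blocks. Every proper subset of $T$ lies in $\Delta$, so the compression of $\underline X'$ in any one mode of $T$ is available.

Choose $n\in T$. Apply Lemma IV.4 to $\underline X'\times_n\Psi$ with a fresh block $\Psi$, and keep the subspaces $V_j$ for $j\in T\setminus\{n\}$. Put $\underline Y=\underline X'\times_{j\in T\setminus\{n\}}\Pi_{V_j}^\perp$. By the second inequality in (14),

$$t_{256k}(Y_{(n)})\le\kappa_1\big(2\sigma_T(\underline X'\times_n\Psi)^2+\eta^2\|\underline X'\times_n\Psi\|^2\big).$$

By (13), (2) and Cauchy–Schwarz, the right side has mean at most $C(\sigma_T(\underline X')^2+\eta^2\|\underline X'\|^2)$.

Next choose $j\in T\setminus\{n\}$. By (4), fresh rows in mode $j$ give access to $\underline Y\times_j\Psi'$, where $\Psi'$ is distributed as a block independent of $\underline Y$. Let $V_n$ be the span of the $256k$ leading left singular vectors of the mode-$n$ unfolding of $\underline Y\times_j\Psi'$. Let $V_*$ be the corresponding subspace for $\underline Y$. By the first inequality in (14) and the optimality of $V_n$,

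$$e_T(\underline X',V)^2=\|\underline Y\times_n\Pi_{V_n}^\perp\|^2\le\kappa_0\|\underline Y\times_n\Pi_{V_*}^\perp\times_j\Psi'\|^2.$$

Given $\underline Y$, the right side has mean at most $C\,t_{256k}(Y_{(n)})$.

Finally, apply the first inequality in (14) successively to the modes outside $T$. This gives $e_T(\underline X,V)^2\le\kappa\,e_T(\underline X',V)^2$ for all $V$ of the stated dimensions. The factor $\kappa$ depends only on the blocks that define $\underline X'$, and successive conditioning gives $\mathbb E\kappa^2\le(1+C/N)^N\le e^C$. One more use of (13), (2) and Cauchy–Schwarz finishes the proof. ∎

The last lemma reduces a constant error factor to $1+\varepsilon$.

**Lemma IV.6.** *For $l\ge2N$, using $Nl$ rows per mode, one can compute subspaces of dimension at most $l$ such that, for every $\rho\ge1$,*

$$\mathbb E\,e_\Delta(\underline X,V)^2\le\sigma_{\Delta,\rho}(\underline X)^2+\frac{4N^2\rho}{l}\|\underline X\|^2.$$

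*Proof.* For each $n$, compress the other modes with fresh blocks of $l$ rows. Then reduce the mode-$n$ unfolding to $l$ columns with an independent $\mathcal N(0,1/l)$ matrix. The result is $M\Omega$, where $M=X_{(n)}$. Let $V_n$ be its range.

By (2), $\|\Omega^{\top}u\|^2$ has mean $\|u\|^2$ and variance at most $\beta\|u\|^4$, where $\beta=(1+2/l)^N-1\le4N/l$. Polarization gives, for fixed $F$,

$$\mathbb E\|M(I-\Omega\Omega^{\top})F\|^2\le\beta\|M\|^2\|F\|^2.$$

Start from subspaces $U$ attaining $\sigma_{\Delta,\rho}(\underline X)$, and replace $U_n$ by $V_n$ one mode at a time. As a function of its $n$th subspace $W$, the quantity $e_\Delta^2$ is a constant plus $\|\Pi_W^\perp M\Lambda\|^2$. Here $\Lambda$ is the orthogonal projector, in the other modes, onto the components $S\not\ni n$ with $S\in\Delta$ and $S\cup\{n\}\notin\Delta$. It is independent of $\Omega$.

Let the columns of $F$ be the leading $\min(\rho,\operatorname{rank}M\Lambda)$ right singular vectors of $M\Lambda$. Then $\Lambda F=F$, and

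$$\|\Pi_{V_n}^\perp M\Lambda\|^2\le t_\rho(M\Lambda)+\|\Pi_{V_n}^\perp MF\|^2\le\|\Pi_{U_n}^\perp M\Lambda\|^2+\|M(I-\Omega\Omega^{\top})F\|^2.$$

Each of the $N$ replacements therefore adds at most $\beta\rho\|\underline X\|^2$ in expectation. ∎

### D. The decoder and its error bound

**Algorithm 2: Reconstruction with oracle accuracy** (each step uses fresh rows)

1. Apply Lemma IV.5 to every gap. Let $V_n^0$ be the sum of the subspaces found in mode $n$.
2. Compute $\hat{\underline X}_0=\mathcal B_{V^0}(\underline X)$. By subtraction, obtain the measurements of $\underline X_1=\underline X-\hat{\underline X}_0$.
3. Apply Lemma IV.6 to $\underline X_1$, obtaining $V^1$.
4. Return $\hat{\underline X}=\hat{\underline X}_0+\mathcal B_{V^1}(\underline X_1)$.

*Proof of Theorem IV.1.* Write $\sigma=\sigma_{\Delta,r}(\underline X)$ and $k_0=2048\nu Nr$, so that $\dim V_n^0\le k_0$. Use blocks of $(4N+1)k_0+1$ rows in Step 2. By (12) and Lemmas IV.2 and IV.5,

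$$\mathbb E\|\underline X_1\|^2\le K(\sigma^2+\eta^2\|\underline X\|^2),\qquad K=C\nu.$$

Since $\hat{\underline X}_0\in\mathcal L_\Delta(V^0)$, we have $\sigma_{\Delta,\rho}(\underline X_1)\le\sigma$ for $\rho=r+k_0$. With $l=\lceil12N^2\rho K/\varepsilon\rceil$, Lemma IV.6 gives

$$\mathbb E\,e_\Delta(\underline X_1,V^1)^2\le\sigma^2+\frac\varepsilon3\big(\sigma^2+\eta^2\|\underline X\|^2\big).$$

In Step 4, use blocks of $l+1+\lceil16Nl/\varepsilon\rceil$ rows. The factor in Lemma IV.2 is then at most $e^{\varepsilon/4}\le1+\varepsilon/3$. As $(1+\varepsilon/3)^2\le1+\varepsilon$, we obtain (10).

The output lies in $\mathcal L_\Delta(V^0+V^1)$, and the total number of rows is at most $\nu^2N^cr/\varepsilon^2$. All steps consist of mode products and SVDs. In Step 2, the measurements of $\hat{\underline X}_0$ are computed term by term from (11), without forming the full tensor. Every array therefore has size polynomial in that of (1). ∎

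## V. Conclusions and Discussion

We have characterized the models that multi-way projections can recover, and shown that random sensing matrices compete with the best data-dependent ones. Both answers are governed by the gaps of the pattern. For fixed $N$ and $\varepsilon$, both need a number of rows linear in the relevant rank.

For $N=3$, the two decoders together give polynomial-time recovery of every recoverable model, up to the tolerance $\eta$. If all gaps are pairs, Algorithm 1 consists of linear least-squares problems. Otherwise the pattern is the single-mode one. Every split of three modes then isolates one mode, so $\sigma_{\Delta,r}\le d_r$ and Theorem IV.1 applies.

The results have the following limits.

1. When $N\ge4$ and some gap has three or more modes, we do not know whether the full guarantee (6) can be attained in time polynomial in $r$.
2. The constants are large, and no numerical performance is claimed. The dependence on $\varepsilon^{-2}$ matches that of the generalized Nyström method [6], but it may be improvable by other decoders.
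3. The bounds hold for each fixed tensor. This is unavoidable when $R<\min_nI_n$, because a product of vectors from the kernels of the $\Phi_n$ has rank one and zero measurements.

## Appendix A: Proof of Lemma II.1

We use Warren's bound in the form given in [22]: $s\ge d$ polynomials of degree at most $D$ in $d$ real variables realize at most $(8eDs/d)^d$ sign vectors in $\{-,0,+\}^s$.

*(i)* We first reduce the ambient dimension by double sampling. Stack $\Psi$ on an independent copy $\Psi'$ to form $\Xi$, and let $J$ select the first $m$ rows. Put

$$\mathcal K(\Xi)=\{Y=\Xi W(\theta):\ s_{\min}(Y)\ge1/2,\ \|Y\|\le2\sqrt q\}\subset\mathbb R^{2m\times q},$$

where $s_{\min}$ is the smallest singular value. Suppose that $\Psi$ lies in the event defining $b(\gamma)$, and fix a witness $\theta$. Since $m\ge Cq$, all singular values of $\Psi'W(\theta)$ lie in $[1/2,3/2]$ with probability at least $1/2$. In that case $\Xi W(\theta)\in\mathcal K(\Xi)$.

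Let $O$ be an independent Haar orthogonal matrix of order $2m$. Then $O\Xi$ has the law of $\Xi$, and $\mathcal K(O\Xi)=O\mathcal K(\Xi)$. Hence

$$b(\gamma)\le2\,\mathbb P\{\exists Y\in\mathcal K(\Xi):\ \|JOY\|<\gamma\sqrt q\}.$$

Condition on $\Xi$. Tile $\mathbb R^{2m\times q}$ with cubes of side $(2m)^{-1/2}$, which have diameter $\sqrt q$. By a volume comparison, at most $C^{mq}$ of them meet the ball of radius $2\sqrt q$.

Divide each edge of such a cube into $\lceil1/\gamma\rceil$ equal parts. The subcube containing $\Xi W(\theta)$ is determined by the signs of at most $6mq/\gamma$ polynomials in $\theta$. So the family meets at most $(48eDmq/(\gamma d))^d$ subcubes of each cube. We have $d\le mq/2$, $D^d\le e^{mq}$ and $(mq/d)^d\le e^{mq}$. It follows that $\mathcal K(\Xi)$ contains a $\gamma\sqrt q$-net of itself with at most $C^{mq}\gamma^{-mq/2}$ points.

Fix a net point $Y$, and let $Q$ be an orthonormal basis of its range. If $\|JOY\|\le2\gamma\sqrt q$, then $\|JOQ\|\le4\gamma\sqrt q$. Let $G$ be an independent $2m\times q$ matrix with $\mathcal N(0,1/m)$ entries. Then $OQ(G^{\top}G)^{1/2}$ has the law of $G$, and $\mathbb P\{\|G\|_2\le4\}\ge1/2$. The chi-square lower tail gives

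$$\mathbb P\{\|JOQ\|\le4\gamma\sqrt q\}\le2\,\mathbb P\{\|JG\|\le16\gamma\sqrt q\}\le2(16\sqrt e\,\gamma)^{mq}.$$

Since $JO$ is a contraction, a union bound over the net proves (i).

*(ii)* By Warren's bound, the sets $\{\phi:(\phi^{\top}W(\theta))^2>t\}$, indexed by $(\theta,t)$, have VC dimension $O(d\log(eD))$. Consider their empirical frequencies among the rows of $\sqrt m\,\Psi$. The largest deviation from the true probabilities has mean at most $C\sqrt{d\log(eD)/m}$ [23, Thm. 8.3.23]. By Markov's inequality, it is at most $\delta^2/16$ except with probability $\delta^2$.

In that case, for every unit vector $W(\theta)$ and a standard Gaussian scalar $g$,

$$\|\Psi W(\theta)\|^2\ge\int_0^{8/\delta}\Big(\mathbb P\{g^2>t\}-\frac{\delta^2}{16}\Big)dt\ge1-\frac{3\delta}8-\frac\delta2\ge1-\delta.$$

Here we used $\mathbb P\{g^2>t\}\le3/t^2$.

*(iii)* Apply (i) to $(\lambda,\theta)\mapsto\lambda W(\theta)$. This gives $\mathbb P\{\kappa>x\}\le(C/x)^{m/4}$ for $x\ge1$. Integrating, with $m\ge20$, bounds $\mathbb E\kappa^2$ and also $\mathbb E\kappa^4$ by absolute constants. ∎

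## Appendix B: Proof of Theorem IV.3

We use auxiliary randomness to represent all the matrices $M_V$ by one polynomial family whose number of parameters does not depend on $\mathbf I$. Let $\kappa_0,\kappa_1$ be the least nonnegative constants for which (14) holds.

*Probes.* Let $\Gamma_j$, $j\ne n$, be independent $N\times I_j$ matrices with $\mathcal N(0,1/N)$ entries. Let $\omega$ be an independent standard Gaussian vector, and put $z=(\bigotimes_{j\ne n}\Gamma_j)^{\top}\omega$. Then $\mathbb Ezz^{\top}=I$, and (2) gives

$$\mathbb E\|Lz\|^4\le3(1+2/N)^{N-1}\|L\|^4\le23\|L\|^4 \tag{15}$$

for fixed $L$. Let $\Omega=p^{-1/2}[z_1,\dots,z_p]$ consist of $p$ independent copies.

*One family for all $V$.* For $i\le p$, draw independent vectors $\omega_i$ as above, and independent $(N+k)\times I_j$ matrices $G_{ij}$ with $\mathcal N(0,1/N)$ entries. Call this collection $\mathcal G$. For matrices $\theta=(A_{ij})$ of size $N\times(N+k)$, let $B(\theta)$ have the columns

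$$p^{-1/2}X_{(n)}\Big(\bigotimes_{j\ne n}A_{ij}G_{ij}\Big)^{\top}\omega_i,\qquad i=1,\dots,p.$$

By (4), for each fixed $V$ there is a function $\theta_V$ of $\mathcal G$ such that $B(\theta_V)$ has the law of $M_V\Omega$.

Given $\mathcal G$, apply Lemma II.1 to $W(\theta,H)=B(\theta)H$, with $H\in\mathbb R^{p\times q}$. This map has degree at most $N$ in $d\le pN^2(N+k)+pq$ variables. Below, $b(\gamma)$ stands for the bound that the lemma gives, which does not depend on $\mathcal G$.

Outside an event of probability $b(\gamma)$, the restriction of $\Psi$ to the range of any $B(\theta)$ has fewer than $q$ singular values below $\gamma$. Otherwise, $q$ corresponding singular vectors would form an orthonormal $B(\theta)H$ in the exceptional event. Thus $B^{\top}\Psi^{\top}\Psi B\succeq\gamma^2B^{\top}(I-\Pi)B$ for an orthogonal projector $\Pi$ of rank less than $q$, and

$$t_l(\Psi B(\theta))\ge\gamma^2\,t_{l+q-1}(B(\theta))\qquad\text{for all }\theta\text{ and all }l\ge0. \tag{16}$$

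Call $\Psi$ *good* if (16) holds with probability at least $3/4$ over $\mathcal G$. By Fubini's theorem and Markov's inequality, $\Psi$ is good except with probability $4b(\gamma)$. Goodness does not refer to $V$. Fix a good $\Psi$ and any $V$, and write $M=M_V$. Then

$$\mathbb P_\Omega\big\{t_l(\Psi M\Omega)\ge\gamma^2t_{l+q-1}(M\Omega)\big\}\ge3/4. \tag{17}$$

*The constant $\kappa_0$.* Take $q=1$, $l=0$ and $p=88N^2$, so that $d\le CN^5k$. By (15) and Chebyshev's inequality, each of the inequalities

$$\|M\Omega\|^2\ge(1-1/N)\|M\|^2,\qquad\|\Psi M\Omega\|^2\le(1+1/N)\|\Psi M\|^2$$

holds with probability at least $3/4$. Some $\Omega$ therefore satisfies both of them and the event in (17). Consequently,

$$\mathbb P\Big\{\kappa_0>\gamma^{-2}\,\frac{N+1}{N-1}\Big\}\le4b(\gamma).$$

Lemma II.1(i) now gives $\mathbb E\kappa_0^4\le C$. Lemma II.1(ii), with $\delta=1/N$, gives $\kappa_0\le1+C/N$ except with probability $4/N^2$. Cauchy–Schwarz on the exceptional event yields $\mathbb E\kappa_0^2\le1+C/N$.

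*The constant $\kappa_1$.* Take $q=k+1$, $l=k$, $J=256k$ and $p=23J$. Then $d/q\le CN^3k$, so Lemma II.1(i) applies with $N^ck$ rows.

If $\operatorname{rank}M\le J$, there is nothing to prove. Otherwise let $s_i$ be the singular values of $M$, and choose $\mu>0$ with $\sum_i\min(s_i^2,\mu)=J\mu$. At most $J$ of the $s_i^2$ exceed $\mu$, so $t_J(M)\le J\mu$.

Let $P$ be obtained from $M^{\top}M/\mu$ by capping its eigenvalues at $1$, and put $K=\Omega^{\top}P\Omega$. Then $\operatorname{tr}P=J$ and $\mu K\preceq\Omega^{\top}M^{\top}M\Omega$. By (15),

$$\mathbb E\operatorname{tr}K=J,\qquad\operatorname{Var}(\operatorname{tr}K)\le J,\qquad\mathbb E\operatorname{tr}K^2\le\operatorname{tr}P^2+23J^2/p\le2J.$$

Except with probability $1/64+1/4$, we have $\operatorname{tr}K\ge J/2$ and $\operatorname{tr}K^2\le8J$. The $2k$ largest eigenvalues of $K$ then sum to at most $\sqrt{16kJ}=J/4$. Hence

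$$t_{2k}(M\Omega)\ge\mu J/4\ge t_J(M)/4.$$

Also $\mathbb E\,t_k(\Psi M\Omega)\le t_k(\Psi M)$, so $t_k(\Psi M\Omega)\le4t_k(\Psi M)$ except with probability $1/4$. Together with (17), the failure probabilities add up to less than one. Therefore $t_J(M)\le16\gamma^{-2}t_k(\Psi M)$ for every good $\Psi$ and every $V$.

Thus $\mathbb P\{\kappa_1>16\gamma^{-2}\}\le4b(\gamma)$, and Lemma II.1(i) gives $\mathbb E\kappa_1^2\le C$. ∎
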